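# Passes, Order and Memory in Time-Constrained Similarity Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Time-constrained similarity counts an item for two users only if the second rates it within a given window after the first. The known streaming algorithms sample timestamped ratings. They use $O(m\log^2 m)$ bits when the estimates for all pairs of $m$ users must be correct simultaneously. We show how the necessary memory depends on the number of passes and on the order of the log.

Let the additive error be a small constant, and let the number of items, the timestamps and the ratings be polynomially bounded in $m$. For time-constrained Jaccard and cosine similarity, and for all fixed $p\ge1$ and $\gamma>0$, we prove the following. On social graphs with $O(m)$ edges, the optimal $p$-pass memory is $\Theta(m\log^{1+1/(2p-1)}m)$ bits, and the lower bound holds for chronological logs. All pairs of users can be handled in $p$ passes with $O(m\log^{1+1/p+\gamma}m)$ bits. If the log is grouped by item, one pass and $O(m\log^{1+\gamma}m)$ bits suffice for all pairs, against a lower bound of $\Omega(m\log m)$. The algorithms run in expected polynomial time. The main tool compresses many rankings at once by means of Condorcet winning sets.

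**Keywords:** Influence probabilities; Sketching; Streaming algorithms; Lower bounds

## 1. INTRODUCTION

A standard way to measure how much a user $u$ influences a user $v$ is to count the items that $v$ rates shortly after $u$. Activity logs are large, so we want these quantities from a scan that keeps little memory per user.

Kutzkov, Ahmed and Nikitaki [11] studied weighted versions of this problem. They observed that their inner product sketches do not seem to cope with the time constraint, and they stored samples with timestamps instead. To be correct on all pairs of $m$ users, a sample needs about $\log m$ entries per user, and each entry takes about $\log m$ bits. Without the time constraint, a short fingerprint per entry would do. We ask whether time really costs this second logarithm.

It does for one pass over a chronological log. However, most of the cost disappears with a few more passes, or with a log that is grouped by item.

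**Related work.** Goyal et al. [8] defined influence probabilities from action logs and computed them by scanning a log sorted by action. STRIP [12] estimates their Jaccard measure in one pass by min-wise hashing, and [11] extends it to cosine similarity and Pearson correlation for small integer ratings. Coordinated weighted sampling [7] handles general ratings once timestamps are attached to the samples. For our guarantee all these methods use $O(m\log^2m)$ bits. We know of no better streaming bound, even with several passes.

Offline, all inner products of $m$ unit vectors can be stored to constant error in $\Theta(m\log m)$ bits [1], and Euclidean distances compress beyond dimension reduction [9]. For the pairwise comparison frequencies of a mixture of rankings, sampling gives $O(m\log^2m)$ bits [6]. The covering theorem of Rudelson and Vershynin [15] implies that a summary of these frequencies with $m\log m\,(\log\log m)^{O(1)}$ bits exists. It gives no efficient way to compute one.

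We borrow several techniques:

- small undominated committees from voting theory [4, 5, 10];
- hierarchies of samples [17] and merging of summaries [3];
- fingerprint search and round elimination for comparing two integers [13, 16];
- direct sums in which all copies must be correct [14].

**Our contribution.** The table gives our bounds in bits, up to constant factors. It assumes a fixed error $\varepsilon\le1/20$, fixed $p$ and $\gamma>0$, and polynomially bounded parameters.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $p$ passes, any order, $O(m)$ given edges | $m\log^{1+1/(2p-1)}m$ | $m\log^{1+1/(2p-1)}m$ |
| $p$ passes, any order, all pairs | $m\log^{1+1/(2p-1)}m$ | $m\log^{1+1/p+\gamma}m$ |
| one pass, grouped by item, all pairs | $m\log m$ | $m\log^{1+\gamma}m$ |

The first two lower bounds hold even for chronological logs. So sampling is optimal for one chronological pass, two passes already beat it, and the exponent of the logarithm for all pairs is $1+\Theta(1/p)$. The upper bounds also cover Pearson correlation on a rating scale of constant size.

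The results are asymptotic. The constants in the two all-pairs algorithms depend on $\varepsilon$ far worse than the $\varepsilon^{-2}$ of sampling, and we report no experiments.

**Organization of the paper.** Section 2 states the problem. Section 3 reduces it to comparisons and constructs the committees. Sections 4 and 5 give the one-pass and multi-pass algorithms. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. PRELIMINARIES

**Notation.** There are $m$ users and $n$ items. A log entry $(u,i,u_i,t_{ui})$ says that user $u$ gave item $i$ the nonzero integer rating $u_i$ at time $t_{ui}\in\{0,\dots,T\}$. A user rates an item at most once, and $I_u$ is the set of items rated by $u$. We assume that $n$, $T$ and all $|u_i|$ are at most $m^{O(1)}$.

Logarithms are binary, and $\tilde O(1)$ stands for $(\log\log m)^{O(1)}$. Hidden constants may depend on $\varepsilon$, $p$, $\gamma$ and the exponent in $m^{O(1)}$.

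**Similarity measures.** A window $\tau\le T$ is given. For $i\in I_u\cap I_v$ let $\Omega_i=1$ if $0\le t_{vi}-t_{ui}\le\tau$, and $\Omega_i=0$ otherwise. As in [11, 12],

$$jac_\Omega(u,v)=\frac{\sum_i\Omega_i}{|I_u\cup I_v|},\qquad cos_\Omega(u,v)=\frac{\sum_i u_iv_i\Omega_i}{\|u\|\|v\|}.$$

The Pearson correlation $\rho_\Omega$ is $cos_\Omega$ after each user's mean $\tilde u$ has been subtracted from that user's ratings.

**Problem statement.** An algorithm reads the log $p$ times in the same order. With probability at least $2/3$, its final memory must yield estimates that are all within a fixed $\varepsilon$ of the truth. Estimates are required either for all pairs $u\ne v$ or for the edges of a given graph. Our upper bounds count working space and random seeds. A log is *grouped* if the entries of each item are consecutive, and *chronological* if it is sorted by time.

For upper bounds it suffices to treat $cos_\Omega$. With all ratings set to 1, it gives $\sum_i\Omega_i$ within $\varepsilon\sqrt{|I_u||I_v|}\le\varepsilon|I_u\cup I_v|$. A second copy with all timestamps equal gives $|I_u\cap I_v|$ to the same accuracy. Together with the counts $|I_u|$, this yields $jac_\Omega$ within $O(\varepsilon)$.

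For $\rho_\Omega$ on a scale with $O(1)$ values, split $u$ into one virtual user per value $x$, with item set $I_u^x$ and unit ratings. The numerator of $\rho_\Omega$ is a linear combination of the virtual counts, with coefficients $(x-\tilde u)(y-\tilde v)$. By Cauchy–Schwarz, $\sum_x|x-\tilde u|\sqrt{|I_u^x|}$ is at most a constant times the centered norm of $u$. So the error is again $O(\varepsilon)$.

## 3. SAMPLING AND COMMITTEES

### 3.1 From ratings to rankings

We first reduce the problem to comparing keys in $D=\Theta(\log m)$ independent trials, where $D\ge\log m$. The reduction is a variant of priority sampling [7].

Let $\delta$ be a small constant multiple of $\varepsilon$. Trial $j$ uses a pairwise independent function $h_j$ from items to $\{1/P,2/P,\dots,1\}$, for a large prime $P=m^{O(1)}$. In each trial, each user has at most one current *selection*, maintained as in Figure 1.

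```
Select(u, i, u_i)
1: X[u] += u_i^2
2: for each trial j do
3:    π = h_j(i) / u_i^2, rounded up to a power of 1+δ
4:    if δ^6 ≤ π·X[u] ≤ δ and π is below the priority of
      u's current selection in trial j (if there is one) then
5:       select this entry, with priority π
6:       label[u,j] = (π, sign(u_i), ⌊log X[u]⌋)
```
**Figure 1: Selecting entries.**

The labels, counters and seeds take $O(m\log m\log\log m)$ bits. Call an entry of $u$ *late* if $2^{\lfloor\log X[u]\rfloor}\ge\delta^2\|u\|^2/2$ just after its arrival. The late entries form a suffix of the entries of $u$. At the end, a label tells whether its entry is late.

A selected entry $(u,i,u_i,t)$ defines three lexicographically ordered keys:

$$u^-=(i,t,0,u),\qquad u^\circ=(i,t,1,u),\qquad u^+=(i,t+\tau,2,u).$$

We have $u^-<v^\circ<u^+$ exactly when $u$ and $v$ selected the same item and $\Omega_i=1$. Thus there are $N=3m$ *variables*, and each trial ranks those that have a key. A key has $O(\log m)$ bits, and we cannot afford to store all keys.

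**Lemma 1.** *(a) In each trial a user makes $O(\log m)$ selections, of which $O(1)$ are late.*

*(b) There is a constant $\eta_0>0$ such that, with probability $0.99$, the following holds for all $u\neq v$. Suppose that we know the labels, and that we guess each of the comparisons $u^-<v^\circ$ and $v^\circ<u^+$ correctly in all but $\eta_0D$ of the trials where both final selections are late. Then we can estimate $cos_\Omega(u,v)$ within $\varepsilon$.*

PROOF. Successive selections have strictly decreasing priorities, and there are $O(\log m)$ possible priorities. A late selection has $\pi\|u\|^2\in[\delta^6,2/\delta]$, which leaves $O(1)$ values. This proves (a).

For (b), fix a trial. Let $\mu_u=\pi\|u\|^2$ for the selection of $u$, and similarly $\mu_v$. Put

$$Y=\operatorname{sign}(u_iv_i)\,\frac{\max(\mu_u,\mu_v)}{\delta\sqrt{\mu_u\mu_v}}$$

if both selections are late, $\mu_u,\mu_v\in[\delta^3,\delta]$ and $u^-<v^\circ<u^+$. Otherwise put $Y=0$. Then $|Y|\le\delta^{-2}$.

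Write $a_i=u_i/\|u\|$ and $b_i=v_i/\|v\|$. Let $s_i$ be the smaller and $S_i$ the larger of $a_i^2,b_i^2$. The grid of $h_j$ has a negligible effect for large $P$. Up to factors $1\pm O(\delta)$, a common item $i$ has both values $\mu$ at most $\delta$ with probability $\delta s_i$, and its weight in $Y$ is $|a_ib_i|/(\delta s_i)$. So it would contribute $(1\pm O(\delta))a_ib_i\Omega_i$ to $\mathbf E[Y]$, except for three losses.

- Items that are not late for $u$ have $\sum a_i^2<\delta^2$, and likewise for $v$. By Cauchy–Schwarz they account for $O(\delta)$.
- If one of the values $\mu$ is below $\delta^3$, then $h_j(i)<\delta^3S_i$. This loses $O(|a_ib_i|\min(1,\delta^2S_i/s_i))=O(\delta S_i)$ for item $i$, and $O(\delta)$ in total.
- A late entry with $\mu\in[\delta^3,\delta]$ passes the range test in line 4. It is the final selection unless another item has $\mu\le\delta$ for the same user. Given $h_j(i)$, this happens for $u$ or $v$ with probability at most $2\delta$.

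Hence $|\mathbf E[Y]-cos_\Omega(u,v)|=O(\delta)$. By Hoeffding's inequality, the averages over the $D$ trials are within $\varepsilon/2$ of the truth for all pairs, with probability $0.99$. Wrong guesses change an average by $O(\eta_0\delta^{-2})$. □

### 3.2 Committees

The idea is to locate each key relative to a few other variables, the same ones in every trial. Their names are then paid for only once. We regard trials as voters and variables as candidates.

Voter $j$ assigns a cost $d_j(c)$, possibly infinite, to each candidate $c$. Put $d_j(S)=\min_{c\in S}d_j(c)$, with $d_j(\emptyset)=\infty$. We say that $c$ *beats* $S$ for $j$ if $d_j(c)<d_j(S)$.

The next lemma is known, even with committees of size $O(1/\eta)$ [10]. We include a proof, based on the stable lotteries of [5], because we need small working space.

**Lemma 2.** *For at most $N$ candidates, at most $D$ voters and $1/\eta=\tilde O(1)$, there is a nonempty set $S$ of $k=O(\eta^{-1}\log(2/\eta))$ candidates that no candidate beats for more than an $\eta$ fraction of the voters. Given access to the costs, $S$ can be found in expected polynomial time and polylogarithmic space.*

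PROOF. Let $k_0=\lceil12/\eta\rceil$, and let $g(c,S)$ be the fraction of voters for which $c$ beats $S$. Draw $c$ and the $k_0$ members of $S$ independently from any one distribution. By symmetry, $\mathbf E[g(c,S)]\le1/k_0$. So by sampling and checking we can find a set $S$ with $\mathbf E_c[g(c,S)]\le2/k_0$.

Use this as the response in the multiplicative weights method [2] over the candidates. After $O(k_0^2\log N)$ rounds we have a list of sets on which every $c$ has average $g(c,\cdot)$ at most $3/k_0\le\eta/4$. The weights can be recomputed from the list and need not be stored.

Let $m_j$ be a median of $d_j(S)$ over the list. Every $c$ has $d_j(c)<m_j$ for at most an $\eta/2$ fraction of the voters. Take the union of $\lceil\log(4/\eta)\rceil$ random sets from the list. With probability at least $1/2$, its cost exceeds $m_j$ for at most an $\eta/2$ fraction of the voters. Such a union has the required property, and we can check this. □

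Committees alone do not solve our problem, since their members must be located too. We therefore draw them from ever sparser samples, at the price of a few exceptions. Fix

$$K=\lceil\log^{\gamma/2}m\rceil,\qquad R=\lceil2/\gamma\rceil,\qquad\text{so that }K^R\ge\log m.$$

**Lemma 3 (ladder).** *Let $V$ be a set of at most $N$ variables and let $1/\eta=\tilde O(1)$. Suppose each $w\in V$ has a set $\mathcal J_w$ of at most $\Delta$ trials and, for each $j\in\mathcal J_w$, costs $d_{w,j}$ on $V$ that are minimal at $w$. There are sets $W_0=V,W_1,\dots,W_R\subseteq V$ and, for $i<R$ and $w\in W_i$, sets*

$$U^i_w\subseteq V,\qquad C^i_w\subseteq W_{i+1}\cap(U^i_w\cup\{w\})$$

*with the following properties. Put $A^0(a)=\{a\}$ and $A^{i+1}(a)=\bigcup_{w\in A^i(a)}C^i_w$. For some $F=\tilde O(1)$ that depends only on $\eta,K,R$:*

1. *$|W_R|=O(N/\log m)$ and $\sum_{i,w}|U^i_w|\le FKN$.*
2. *$\sum_i|A^i(a)|\le F$ for every $a$.*
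3. *For all $a,b$, all but $\eta\Delta$ trials $j$ are **good for** $(a,b)$. This means that for every $i<R$ and every $w\in A^i(a)$ with $j\in\mathcal J_w$, either $b\in U^i_w$ or $d_{w,j}(C^i_w)\le d_{w,j}(b)$.*

*Given access to the costs, the sets can be found in expected polynomial time and $O(FKN\log m)$ space.*

PROOF. Suppose $W_i$ is built and $\Pi_i$ is a bound on all $|A^i(a)|$, with $\Pi_0=1$. Set

$$\eta_i=\frac{\eta}{3R\,\Pi_i},\qquad Q=K^{i+1},\qquad t=\lceil2Q\ln(2K/\eta_i)\rceil,$$

and let $k_i$ be the size bound of Lemma 2 for $\eta_i$.

For $w\in W_i$, apply Lemma 2 repeatedly to the voters $\mathcal J_w$, each time removing the chosen set from the candidates. This gives disjoint sets $S_1,\dots,S_t$, unless the candidates run out first. Let $U^i_w$ be their union. Next draw one sample $W'\subseteq V$, common to all $w$, that contains each variable independently with probability $1/Q$. Put $C^i_w=U^i_w\cap W'$.

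Assume $U_w^i\ne V$, since otherwise property 3 is trivial for $w$. Let $m_j$ be a median of $d_{w,j}(S_1),\dots,d_{w,j}(S_t)$. A variable $b\notin U^i_w$ was a candidate in every round. So $d_{w,j}(b)<m_j$ holds in at most $2\eta_i\Delta$ trials.

For each $j$, at least $t/2$ members of $U^i_w$ have cost at most $m_j$. Hence

$$\Pr[d_{w,j}(C^i_w)>m_j]\le e^{-t/(2Q)}\le\frac{\eta_i}{2K}.$$

Say that $w$ *fails* if $d_{w,j}(C^i_w)>m_j$ in more than $\eta_i\Delta$ trials, or if $|C^i_w|>6tk_i/Q$. If $U^i_w=V$, only the size condition applies. By the Markov and Chernoff inequalities, $w$ fails with probability at most $1/K$. For a failing $w$, reset $U^i_w=\emptyset$ and $C^i_w=\{w\}$; nothing beats this committee. Let $W_{i+1}$ consist of $W'$ and the failing variables.

Now every $b\notin U^i_w$ beats $C^i_w$ in at most $3\eta_i\Delta$ trials. Summing over $i$ and $w\in A^i(a)$ gives property 3.

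We can take $\Pi_{i+1}=\Pi_i\cdot O(k_i\log(K/\eta_i))$. Since $R$ is constant, all $\Pi_i$ and $k_i$ are $\tilde O(1)$, which gives property 2.

Finally, $\mathbf E|W_{i+1}|\le NK^{-i-1}+\mathbf E|W_i|/K$, so $\mathbf E|W_i|\le(i+1)NK^{-i}$. With probability at least $1/2$, all $W_i$ are within a factor $2R$ of these bounds, and we restart if one is not. Property 1 follows from $|U^i_w|\le tk_i=K^{i+1}\tilde O(1)$. □

## 4. ONE PASS OVER A GROUPED LOG

We compress the rankings in small batches and merge the results. For merging to work, the output of the compression must again consist of rankings. We achieve this by storing only true comparisons and inferring the others by transitivity.

### 4.1 Compressing rankings

**Lemma 4.** *Let $1/\eta=\tilde O(1)$. Suppose each of $D$ trials ranks a subset of the $N$ variables, and variable $a$ occurs in $c_a$ trials. There is a code of $O(m\log^{1+\gamma}m)$ bits that determines, for each trial, a surrogate ranking of the same subset. Every pair $a,b$ is ordered differently by the ranking and its surrogate in at most $\eta\max(c_a,c_b)$ trials.*

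*Encoding, given access to one ranking at a time, and decoding one trial take expected polynomial time and $O(m\log^{1+\gamma}m)$ space.*

PROOF. For each power of two $\Delta<2D$, let $V=\{a:c_a\le\Delta\}$, and let $\mathcal J_w$ be the set of trials containing $w$. Build two ladders on $V$.

- In the *upward* ladder, $d_{w,j}(b)$ is the rank of $b$ if $b$ is present and $b\ge w$ in trial $j$, and $\infty$ otherwise. Its error parameter is $\eta/8$. Let $F$ be its bound from Lemma 3.
- The *downward* ladder is defined in the same way from the reversed rankings. Its error parameter is $\eta/(8F)$.

Store the sets of both ladders. For each trial, store which variables are present, the comparison of $w$ with every member of every $U^i_w$, and the complete ranking of the union of the two top sets $W_R$.

The sets take $NK\tilde O(1)\log m$ bits and the comparisons take $DNK\tilde O(1)$ bits. The top rankings take $D\cdot O(N/\log m)\cdot\log m$ bits. There are $O(\log\log m)$ values of $\Delta$, so the total is $O(m\log^{1+\gamma}m)$.

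The surrogate of a trial is a canonical topological order of all comparisons stored for it. Such an order exists because the stored comparisons are true.

Fix $a,b$ and the smallest $\Delta\ge\max(c_a,c_b)$. Consider a trial with $a<b$ that is good for $(a,b)$ in the upward ladder. Suppose it is also good in the downward ladder for all pairs $(b,w)$ with $w$ in the upward set $A^R(a)$. These conditions exclude at most $\eta\Delta/4$ trials.

Start at $w=a$ and maintain $a\le w\le b$. At level $i<R$, if $b\in U^i_w$, the stored comparison completes a chain from $a$ to $b$. Otherwise some $c\in C^i_w$ satisfies $w\le c\le b$. The relation $w\le c$ is stored or trivial, and we move to $c$. Thus we either complete a chain or reach a variable $w\le b$ in the upward top set.

In the latter case, walk from $b$ towards $w$ in the downward ladder. We either complete a chain or reach a variable $w'$ in the downward top set with $w\le w'\le b$. The relation $w\le w'$ is stored as well.

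So $a<b$ follows by transitivity and holds in the surrogate. The trials with $b<a$ are symmetric. At most $\eta\Delta/2\le\eta\max(c_a,c_b)$ trials remain. □

### 4.2 Algorithm

Number the items in order of arrival and run Select. Keep every selected entry explicitly in a buffer, with a $D$-bit mask of the trials in which it was selected. When an item ends and the buffer holds at least $m$ entries, encode the keys of its current selections by Lemma 4. The result is a *run* of level 0, and the buffer is emptied.

Whenever two runs have the same level, merge them into a run of the next level. In each trial, take the surrogate of the older run followed by the surrogate of the newer run, and omit the keys of selections that have since been replaced. Encode these rankings by Lemma 4.

For each user and trial we record which run, or the buffer, holds the current selection. Keys in different places belong to different items and are compared by age. Keys in the same run are compared in its surrogate, and keys in the buffer are compared exactly.

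### 4.3 Theoretical analysis

**Theorem 1.** *Fix $\varepsilon,\gamma>0$. On a grouped log with polynomially bounded parameters, $cos_\Omega$ can be estimated within $\varepsilon$ for all pairs in one pass, with $O(m\log^{1+\gamma}m)$ bits and expected polynomial time.*

PROOF. The buffer never holds more than $2m$ entries. By Lemma 1(a) there are $O(m\log^2m)$ selections, so $O(\log^2m)$ runs of level 0 are created. There are thus $H=O(\log\log m)$ levels, and $O(H)$ runs exist at any time. Use Lemma 4 with $\gamma/2$ in place of $\gamma$, and with $\eta=c/H$ for a small constant $c$. The resource bounds follow, because the input rankings of a merge can be decoded one at a time.

Fix a variable $a$ of user $u$ and a variable $b$ of user $v$. Consider a trial in which both final selections are late and are compared wrongly. Then the encoding of some run containing both keys reversed their order.

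On one level, consider the runs that contain late selections of both $u$ and $v$. The first of them has $c_a,c_b\le D$. In the others, all selections of $u$ and $v$ are late, since late entries form a suffix. By Lemma 1(a), the sum of $c_a+c_b$ over all these runs is $O(D)$.

So each level causes $O(\eta D)$ wrong trials, and all levels together cause $O(cD)\le\eta_0D$. Lemma 1(b) completes the proof. □

## 5. SEVERAL PASSES OVER AN ARBITRARY LOG

Two keys can be compared by finding the first block in which they differ, then the first differing sub-block, and so on [13]. For all pairs at once this seems too expensive, since a key meets its partners in many different blocks. The ladder lets a key borrow most of these blocks from other keys.

### 5.1 All pairs

**Theorem 2.** *Fix $\varepsilon,\gamma>0$ and $p\ge1$. On a log in any order with polynomially bounded parameters, $cos_\Omega$ can be estimated within $\varepsilon$ for all pairs in $p$ passes, with $O(m\log^{1+1/p+\gamma}m)$ bits and expected polynomial time.*

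PROOF. Give distinct dummy keys to variables without a selection. Pad all keys to $L=B^p=O(\log m)$ bits, where $B=O(\log^{1/p}m)$. Every pass repeats Select with the same seeds, and overwrites what it has stored about a key whenever the selection changes. So a pass can store, for each final key, any function of it that was fixed before the pass.

At resolution $q$, divide a key into $B^q$ blocks of equal length, numbered from 0. Let $\lambda_q(a,b,j)$ be the number of the first block in which the keys of $a$ and $b$ differ in trial $j$. Put $\lambda_q(a,a,j)=B^q$.

We maintain the following invariant. After pass $q$, the memory defines a function $\hat\lambda_q$ that, for every pair, differs from $\lambda_q$ in at most $\eta^{(q)}D$ trials. It equals $B^q$ exactly when $a=b$. The function $\lambda_0$ is known without any pass.

*Pass $q+1$.* Build a ladder with error parameter $\eta$, with $\Delta=D$, and with costs $d_{w,j}(b)=-\hat\lambda_q(w,b,j)$. In trial $j$, give $w\in W_i$ a *slot* for block $\hat\lambda_q(w,b,j)$, for each $b\in U^i_w\setminus\{w\}$. Give each $w\in W_R$ a slot for every block. There are $O(FKN)$ slots per trial.

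During the pass, fill each slot with fingerprints of the $B$ sub-blocks of its block. Fingerprints have $f=\lceil5/\eta\rceil$ bits and come from a random linear map over $\mathbb F_2$, chosen independently for each trial and pass. In the last pass, store the $B$ bits of the block itself.

*Answering a query.* Given $a\ne b$ and $j$, let $\beta=\hat\lambda_q(a,b,j)$. Start at $w=a$ on level 0. If $w$ has a slot for $\beta$, read it. Otherwise move to the cheapest member of $C^i_w$ and continue on the next level. Do the same from $b$. The first position at which the two slots differ defines $\hat\lambda_{q+1}(a,b,j)$. In the last pass it also gives the order of the keys. If the procedure gets stuck, answer arbitrarily.

*Correctness.* Suppose $j$ is good for $(a,b)$, and $\hat\lambda_q$ is correct in trial $j$ on all pairs $(w,b)$ and $(w,c)$ with $w,c\in\bigcup_iA^i(a)$. This excludes at most $(\eta+2F^2\eta^{(q)})D$ trials.

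We claim that the walk from $a$ maintains $\lambda_q(a,w,j)>\beta$ and finds a slot. The inequality implies $\lambda_q(w,b,j)=\beta$. If $b\in U^i_w$, then $w$ has the slot. Otherwise the cheapest $c\in C^i_w$ has $\lambda_q(w,c,j)\ge\beta$. If equality holds, then $c\in U^i_w$ and again $w$ has the slot. If not, moving to $c$ preserves the inequality. On level $R$ the slot always exists. So we read a block identical to block $\beta$ of $a$.

The same holds for $b$. The answer is then correct unless the fingerprints of the first differing sub-blocks collide. Such collisions are independent across trials and have probability $2^{-f}$. More than $\eta D$ of them occur with probability at most $2^D2^{-f\eta D}\le m^{-4}$, which allows a union bound over all pairs.

We may therefore take $\eta^{(q+1)}=3\eta+4F^2\eta^{(q)}$. Choose the parameters backwards from $\eta^{(p)}=\eta_0$, setting $\eta=\eta^{(q+1)}/4$ and $\eta^{(q)}=\eta/(4F^2)$. As $p$ is constant, all their reciprocals are $\tilde O(1)$.

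The slots take $DNKB\,\tilde O(1)$ bits and the ladders take $NK\tilde O(1)\log m$ bits, as required. Evaluating $\hat\lambda_q$ is a recursion of constant depth and takes polynomial time. Lemma 1(b) completes the proof. □

### 5.2 A given social graph

When the pairs are known in advance, a pass can refine a comparison twice.

**Theorem 3.** *Fix $\varepsilon>0$ and $p\ge1$, and let an edge set $E$ be given. On a log in any order with polynomially bounded parameters, $cos_\Omega$ can be estimated within $\varepsilon$ on all edges in $p$ passes, with $O((m+|E|)\log^{1+1/(2p-1)}m)$ bits and polynomial time.*

PROOF. For $p=1$ store the keys. Otherwise pad them to $B^{2p-1}=O(\log m)$ bits, and treat each of the $O(|E|D)$ comparisons separately. Call its two final keys *first* and *second* by order of arrival.

The two keys alternately leave a note in memory. A note names the current block and contains constant-length fingerprints of its $B$ sub-blocks. The reader finds the first differing sub-block and makes it the current block. The first key writes in passes $1,\dots,p$, and the second key writes in passes $1,\dots,p-1$. The last of these $2p-1$ notes contains $B$ raw bits and decides the comparison.

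In the first pass we do not yet know which selections are final. So every newly selected key writes an opening note, and also answers the opening note of the other current key. The last answer concerns the two final keys. In later passes, final selections are recognized by their stored priorities.

A comparison takes $O(B)$ bits. With long enough fingerprints it fails with probability at most $\eta_0/2$, independently across trials. Chernoff's inequality, with the constant in $D$ large enough, and Lemma 1(b) finish the proof. □

## 6. LOWER BOUNDS

Round elimination shows that one comparison costs about $\log^{1/(2p-1)}m$ bits. We must show that this price is paid $\log m$ times per edge, although only a rough average of the outcomes is reported.

**Theorem 4.** *Fix $p\ge1$ and $\varepsilon\le1/20$. Every $p$-pass algorithm for $jac_\Omega$ or $cos_\Omega$ needs $\Omega(m\log^{1+1/(2p-1)}m)$ bits. This holds for a suitable window $\tau$ even if the log is chronological, all ratings are 1, $T\le m$, and the graph is a known matching.*

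PROOF. Put

$$r=2p-1,\quad M=\lfloor m/2\rfloor,\quad k=\lfloor\tfrac14\log M\rfloor,\quad B=\lfloor(\tfrac13\log m)^{1/r}\rfloor .$$

*The hard distribution.* An instance of level $t$ gives Alice and Bob an input each, and each input determines a string of $2B^t$ bits. On level 0 the inputs are independent uniform bits $x$ and $y$, and the strings are $x0$ and $y1$.

Odd levels are *owned* by Alice and positive even levels by Bob. On level $t\ge1$ the owner receives independent inputs $z=(z_1,\dots,z_B)$, each distributed as that player's input on level $t-1$. The other player receives an independent index $J$, copies of $z_1,\dots,z_{J-1}$, and an input $z'$ drawn so that $(z_J,z')$ is an instance of level $t-1$. The index is 1 with a small constant probability $\alpha_t$, and otherwise uniform in $\{2,\dots,B\}$.

The owner's string concatenates the strings of $z_1,\dots,z_B$. The other string concatenates those of $z_1,\dots,z_{J-1},z'$ and is padded with zeros. By induction, the strings $X$ of Alice and $Y$ of Bob differ, and $X>Y$ exactly when the level-0 bits reached through the indices are $x=1$, $y=0$.

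Take $M$ pairs of users, each with its own $k$ items, and an independent instance of level $r$ for every item. Let $\tau=2^{2B^r}$. The first user rates the item at time $X$, and the second at time $\tau+Y$. Both similarities of a pair then equal the fraction of its items with $x=1$, $y=0$.

In chronological order Alice's entries precede Bob's. An algorithm with $s$ bits therefore gives a protocol with $r$ messages of $s$ bits, starting with Alice. Fix its randomness so that it succeeds with probability at least $2/3$ on this distribution, and call the transcript $\Pi$. Assume that $s\le\kappa MkB$ for a small constant $\kappa$.

For item $e$, let $W^e_t$ be the instance of level $t$ reached through the indices. Let $Z^e$ consist of all indices and copied inputs along this path. Write $Z$ and $W_0$ for the collections over all items. Given $Z$, the two players' inputs are independent.

*Step 1. For every $\theta>0$, the constants $\alpha_t$ and $\kappa$ can be chosen so that*

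$$I(\Pi;W_0\mid Z)\le\theta Mk. \tag{1}$$

Let $c_e=I(\Pi;W_r^e\mid Z,W_0^{<e})$. The items are independent, so $c_e\le I(\Pi;W^e_r\mid Z,W_r^{<e})$. The chain rule gives $\sum_ec_e\le rs$. Hence $c_e\le r\sqrt\kappa B$ for all but a $\sqrt\kappa$ fraction of the items.

Fix such an item, and write $W_t$ for $W^e_t$ in this step. Let $Z_t$ consist of $Z^{e'}$ for all $e'\ne e$, of $W_0^{<e}$, and of the indices and copied inputs of $e$ on the levels above $t$. Then $W_t$ is independent of $Z_t$. Each player's input is determined by $Z_t$, that player's part of $W_t$, and further randomness. Given $Z_t$, these two further sources are independent of each other and of $W_t$.

Let $\Pi_j$ be the first $j$ messages and put $t=r-j$. Let $d_j$ be the total variation distance between the law of $(\Pi_j,Z_t,W_t)$ and the product of the laws of $(\Pi_j,Z_t)$ and $W_t$. Then $d_0=0$. We claim that, with $\alpha=\alpha_t$,

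$$d_{j+1}\le2\Big(1+\frac1\alpha\Big)d_j+\alpha+\sqrt{\frac{c_e}{\alpha(B-1)}}. \tag{2}$$

Write $W_t=(z,J,z')$. Message $j+1$ is sent by the owner of level $t$. By the rectangle property of protocols, it is independent of $(J,z')$ given $(\Pi_j,Z_t,z)$. We compare three laws of $(\Pi_{j+1},Z_t,W_t)$.

- $\mathsf P$ is the true law.
- In $\mathsf Q$, the instance $W_t$ is drawn independently of $(\Pi_j,Z_t)$. The next message is then drawn from its true conditional law given $(\Pi_j,Z_t,z)$.
- In $\mathsf P'$, the triple $(\Pi_{j+1},Z_t,z)$ is drawn from $\mathsf P(\cdot\mid J=1)$. A fresh pair $(J,z')$ is then drawn from the input distribution given $z$.

The laws $\mathsf P$ and $\mathsf Q$ are at distance at most $d_j$, and both give probability $\alpha$ to $J=1$. Under $\mathsf Q$, the index is independent of $(\Pi_{j+1},Z_t,z)$, and $(J,z')$ follows the input distribution given $z$. So $\mathsf Q$ and $\mathsf P'$ are at distance at most $d_j/\alpha$. Hence $\mathsf P$ and $\mathsf P'$ are at distance at most $(1+1/\alpha)d_j$.

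Given $J=1$, the inputs $z_2,\dots,z_B$ are independent of $(Z_0,z_1)$. Therefore

$$I(\Pi;z_2,\dots,z_B\mid Z_t,z_1,J=1)\le I(\Pi;W_r\mid Z_0,J=1)\le c_e/\alpha .$$

Under $\mathsf P'$ the index is fresh and $z'$ is generated from $z_J$ alone. The chain rule now gives

$$I_{\mathsf P'}(\Pi_{j+1};W_{t-1}\mid Z_{t-1},J\ne1)\le\frac{c_e}{\alpha(B-1)}.$$

By Pinsker's inequality, the law of $(\Pi_{j+1},Z_{t-1},W_{t-1})$ under $\mathsf P'$ is within $\alpha+\sqrt{c_e/(\alpha(B-1))}$ of the corresponding product law. Replacing $\mathsf P'$ by $\mathsf P$, both in the joint law and in the marginal of $(\Pi_{j+1},Z_{t-1})$, proves (2).

Choose $\alpha_1,\alpha_2,\dots,\alpha_r$ and then $\kappa$ sufficiently small, in this order. By (2), $d_r$ becomes as small as we like. Since $W_0^e$ is uniform on four values, $I(\Pi;W_0^e\mid Z,W_0^{<e})=O(d_r)$. Each excluded item contributes at most 2 bits. Summing over the items proves (1).

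*Step 2. Inequality (1) is impossible for small $\theta$ and large $m$.*

Let Bob append one bit $o_g$ for each pair $g$, saying whether its estimate is at least $1/4$. Call the extended transcript $\Pi'$. Then $I(\Pi';W_0\mid Z)\le\theta Mk+M\le2\theta Mk$.

Call pair $g$ *wrong* if $o_g=1$ and its similarity is below $1/5$, or if $o_g=0$ and its similarity is above $3/10$. With probability at least $2/3$, no pair is wrong.

Let $V_g\in\{0,1\}^k\times\{0,1\}^k$ be the level-0 bits of pair $g$. Let $E_g$ be the event that no earlier pair is wrong. Then

$$\sum_g\Pr[E_g\text{ and }g\text{ is wrong}]\le\tfrac13,\qquad\sum_gI(\Pi';V_g\mid Z,V_{<g})\le2\theta Mk .$$

So for some $g$ the first summand is at most $1/M$ and the second is at most $6\theta k$.

The event $E_g$ is determined by $(Z,\Pi',V_{<g})$ and has probability at least $2/3$. By Markov's inequality, this triple has a value in $E_g$ given which $g$ is wrong with probability at most $4/M$ and $V_g$ has entropy at least $2k-24\theta k$. Fix this value. It determines $o_g$. By the rectangle property, the conditional law of $V_g$ is a product $\nu_1\times\nu_2$.

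Let $S_i=\{x:\nu_i(x)\ge2^{-k}/8\}$, so that $\nu_i(S_i)\ge7/8$. From

$$k-24\theta k\le H(\nu_i)\le1+\nu_i(S_i)\log|S_i|+(1-\nu_i(S_i))k$$

we get $|S_i|\ge2^{k-O(\theta k)}$. Every point of $S_1\times S_2$ has probability at least $2^{-2k}/64>4/M$. So none of these points makes $g$ wrong.

By concentration of measure, two subsets of the cube of density $2^{-O(\theta k)}$ contain points at Hamming distance $O(\sqrt\theta)k$. Applied to $S_1$ and $S_2$, this gives a point of similarity $O(\sqrt\theta)<1/5$. Hence $o_g=0$.

Now delete from $S_1$ the vectors of weight below $0.45k$. For small $\theta$ this removes at most half of it. Apply the same fact to the remaining vectors and to the bitwise complements of the vectors in $S_2$. This gives a point of similarity at least $0.45-O(\sqrt\theta)>3/10$. Hence $o_g=1$, a contradiction.

We conclude that $s>\kappa MkB$. □

**Proposition 1.** *For $\varepsilon<1/2$, estimating $jac_\Omega$ or $cos_\Omega$ for all pairs needs $\Omega(m\log m)$ bits, even on grouped logs and with any number of passes.*

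PROOF. Let $\lfloor m/2\rfloor$ reference users each rate an item of their own. Let every other user rate one of these items, chosen uniformly and independently. All ratings and timestamps are equal. Correct estimates reveal all the choices, so Fano's inequality gives the bound. □

## 7. CONCLUSIONS

For constant error and polynomially bounded parameters, the timestamped samples of [11, 12] have the optimal order of size for one pass over a chronological log. They are not optimal for two passes, or for one pass over a grouped log. In the grouped case the time constraint costs less than any fixed power of $\log m$.

Three questions remain open.

- The exact $p$-pass exponent for all pairs lies between $1+1/(2p-1)$ and $1+1/p$. We have determined it only for $p=1$ and for given graphs with $O(m)$ edges.
- We do not know whether the factor $\log^\gamma m$ in Theorem 1 can be removed.
- Practical use would require all-pairs algorithms whose dependence on the error is close to $\varepsilon^{-2}$.
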